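# Subsumption in FL₀ Takes Time 2ⁿ, up to Polynomial Factors, for Normalized TBoxes with n Concept Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Description Logic FL₀ offers only conjunction and value restriction, yet subsumption w.r.t. general TBoxes is ExpTime-complete, as it is for ALC. The FLower reasoner of Baader et al. shows that FL₀ nevertheless admits a much simpler algorithm that does well in practice. We ask whether this simplicity lowers the base of the exponential, and prove that it does not. For a TBox $\mathcal T$ in normal form with $n$ concept names, subsumption in FL₀, FL⊥ and ALC can be decided in $O(2^n n|\mathcal T|)$ steps on a word RAM. Conversely, every deterministic word RAM algorithm for FL₀ needs $2^n/n^{O(1)}$ steps in the worst case. This lower bound uses no complexity assumption. It holds already for Horn-FL₀ TBoxes with two roles and linearly many axioms, extended by two fixed axioms. We also obtain a polynomial-time reduction from normalized ALC to normalized FL₀ that adds only logarithmically many concept names.

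## 1 Introduction

Description Logics (DLs) describe an application domain by concepts, and relate these concepts by general concept inclusions (GCIs), which are collected in a TBox. For example, the GCIs

$$\textit{Offline}\sqsubseteq\forall\textit{runs}.\textit{Local},\qquad \textit{Local}\sqsubseteq\textit{Safe},\qquad \forall\textit{runs}.\textit{Safe}\sqsubseteq\textit{Secure}$$

imply that *Offline* is subsumed by *Secure*. The first GCI passes information from a machine to its jobs, and the third passes information back. All three belong to FL₀, whose only constructors are conjunction and value restriction.

Reasoning in FL₀ is harder than its syntax suggests. Subsumption is coNP-hard w.r.t. acyclic TBoxes (Nebel 1990). It is ExpTime-complete w.r.t. general TBoxes (Baader et al. 2005; Hofmann 2005), as it is for ALC, which has all Boolean connectives (Schild 1991). Henne et al. (2026) give a recent game-based treatment of extensions of FL₀.

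Baader et al. (2021) argue that this classification does FL₀ an injustice. Their reasoner FLower builds part of a single least model by forward chaining, with no backtracking, and it outperforms established tableau reasoners on their benchmarks. They also chart where the hardness begins: Horn-FL₀ is in PTime, Horn-FL⊥ is PSpace-complete, and allowing several value restrictions on a left-hand side gives ExpTime.

Does the simplicity of FL₀ also show in the worst case, once we measure more finely than by complexity classes? FLower terminates because a normalized TBox with $n$ concept names admits only $2^n$ node labels. We ask whether a reasoner has to pay for all of them. There are reasons to hope that it does not. Without negation, the usual encodings spend two concept names on each bit. Moreover, the textbook simulation of time $t$ by alternating space stores both a time and a tape position, which takes $2\log t$ bits. Together these techniques give a lower bound of only about $2^{n/4}$, for one-tape Turing machines.

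In this paper we show that the base is exactly 2, for deterministic machines with unit-cost random access. Two fixed GCIs suffice to take Horn-FL₀ from polynomial time to this bound, which is also the bound for ALC in the normal form of Section 2.2.

We know of no earlier unconditional result that fixes the base for an ExpTime-complete DL. Parameterized analyses of DLs (Simančík et al. 2014; de Haan 2018) give upper bounds and hardness for parameterized classes. Unconditional time bounds for combinatorial games (Adachi et al. 1984; Berkholz 2013) lose a constant factor in the exponent. The recent quadratic bound for pushdown reachability (Balasubramanian and Majumdar 2026) concerns multitape machines.

Technically, the closest work is the simulation of random access by cyclic circuits with polylogarithmic overhead (Heath et al. 2023; Heath 2023). We take its plan from there: make every memory record read-once by means of a tree, and route the requests online through butterfly networks. We prove the version we need in full, because we require more than a size bound: the wiring must be traversable by changing a single address in place. To store one bit per concept name, we replace negation by counting. This idea goes back to slice functions (Berkowitz 1982) and inductive counting (Immerman 1988; Szelepcsényi 1988).

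The next section introduces the logics and machine models. Section 3 proves the upper bounds, by standard methods with careful accounting. Section 4 simulates $2^m$ steps of random access by an alternating machine with little more than $m$ bits. Section 5 encodes this machine in FL₀ and proves the lower bound. Section 6 treats FL⊥, ELI and ALC, and shows that the problem falls into PSpace with only one role or only one non-Horn GCI.

## 2 Preliminaries on FL₀ and Machine Models

### 2.1 Syntax, Semantics, and Least Functional Models

FL₀ concepts are built from concept names using $C\sqcap D$ and $\forall r.C$, where $r$ is a role name. FL⊥ adds $\top$ and $\bot$, and ALC further adds $\neg$, $\sqcup$ and $\exists r.C$. The semantics is the usual one. A TBox $\mathcal T$ is a finite set of GCIs $C\sqsubseteq D$, and $|\mathcal T|$ is its number of symbols. We write $A\sqsubseteq_{\mathcal T}B$ if $A^{\mathcal I}\subseteq B^{\mathcal I}$ in all models $\mathcal I$ of $\mathcal T$. *Subsumption* means deciding this for two concept names of $\mathcal T$. Logarithms are to base 2.

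A *functional interpretation* has all words over the role names as its domain, and interprets $r$ as the set of pairs $(\sigma,\sigma r)$. We use the following result.

**Theorem 2.1** (Baader et al. 2018; Baader et al. 2021, Section 2.1). *Let $\mathcal T$ be an FL₀ TBox and $A$ a concept name. Among the functional models of $\mathcal T$ in which $\varepsilon$ belongs to $A$, there is a model $\mathcal I_{A,\mathcal T}$ in which every concept name has the least extension. We have $A\sqsubseteq_{\mathcal T}B$ iff $\varepsilon$ belongs to $B$ in $\mathcal I_{A,\mathcal T}$.*

### 2.2 Normal Forms and Horn Fragments

We follow Baader et al. (2021). An FL₀ TBox is in *normal form* if both sides of each GCI are non-empty conjunctions of concept names and value restrictions $\forall r.A$, with $A$ a concept name. For FL⊥, conjuncts $\forall r.\bot$, left-hand sides $\top$ and right-hand sides $\bot$ are allowed as well. Their Lemma 2.2 reduces subsumption for normalized FL⊥ to normalized FL₀, using two more concept names and $O(|\mathcal T|)$ more symbols.

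A *Horn-FL₀* TBox has only GCIs of the forms

$$A\sqsubseteq B,\qquad A\sqcap A'\sqsubseteq B,\qquad A\sqsubseteq\forall r.B.$$

*Horn-FL⊥* also allows $A\sqcap\forall r.B\sqsubseteq\bot$, and allows $\top$ and $\bot$ in place of concept names.

**Definition 2.1.** A TBox is *nearly Horn* if it consists of a Horn-FL₀ TBox over the two roles $r,s$, together with $\forall r.F\sqsubseteq F_r$ and $\forall s.F\sqsubseteq F_s$.

We say that an ALC TBox is in *normal form* if its GCIs have the forms

$$A_1\sqcap\dots\sqcap A_p\sqsubseteq B_1\sqcup\dots\sqcup B_q\ \ (p,q\ge0),\quad A\sqsubseteq\forall r.B,\quad A\sqsubseteq\exists r.B,\quad \forall r.A\sqsubseteq B.$$

In each of these logics, any TBox can be normalized by introducing linearly many concept names. Nearly Horn TBoxes are in normal form both for FL₀ and for ALC.

### 2.3 Random Access and Alternating Machines

A *program* is a deterministic RAM program with finitely many registers and memory cells $0,1,2,\dots$, all holding natural numbers. Initially, the first cells hold the length and the bits of the input, and everything else is 0. The instructions are constants, indirect loads and stores, addition, truncated subtraction, multiplication, integer division, shifts, bitwise operations, conditional jumps, accept and reject. Each takes one step.

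A run is *$w$-bounded* if all its numbers are below $2^w$. An *algorithm* is a program whose runs on inputs of $\lambda$ bits are $O(\lambda)$-bounded. This is a word RAM whose words are long enough to address exponentially many cells. TBoxes are encoded with their names numbered in binary.

An *instance* is a triple $I=(u,m,w)$, where $u$ is a bit string and $w\ge\max(|u|,m,2)$. A program *accepts $I$* if it accepts $u$ in a $w$-bounded run of at most $2^m$ steps.

Our *alternating machines* have a read-only input tape, a *main tape* over $\{0,1\}$ that is initially zero, and an auxiliary tape. Each state is accepting, existential or universal. Each non-accepting configuration has two successors, which may coincide. Acceptance means that there is a finite accepting computation tree, so a machine may reject by looping. We use the fact that every polynomial-time predicate is accepted in alternating logarithmic space (Chandra et al. 1981).

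## 3 Subsumption Algorithms with Base Two

The termination proof of Baader et al. (2021) gives a doubly exponential bound, since many tree nodes can share a label. We keep one table entry per label instead, as consequence-based procedures do (Kazakov 2009).

Let $\mathcal T$ be a normalized FL₀ TBox with $n$ concept names, and call the conjuncts occurring in its GCIs *atoms*. For every set $S$ of concept names we maintain a set $H(S)$ of atoms, initially $S$. We write $S_r=\{A\mid\forall r.A\in H(S)\}$ and apply two rules exhaustively.

- **H1** If $C\sqsubseteq D\in\mathcal T$ and all conjuncts of $C$ are in $H(S)$, add the conjuncts of $D$ to $H(S)$.
- **H2** If $\forall r.A$ is an atom and $A\in H(S_r)$, add $\forall r.A$ to $H(S)$.

**Theorem 3.1.** *Subsumption w.r.t. a normalized FL₀ or FL⊥ TBox $\mathcal T$ with $n$ concept names can be decided in $O(2^n n|\mathcal T|)$ steps, using numbers of $O(n+\log|\mathcal T|)$ bits.*

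*Proof.* It suffices to treat FL₀. Both rules preserve the invariant that the conjunction of $S$ is subsumed by every atom in $H(S)$.

For the converse, consider the final table as an interpretation. Its elements are the sets $S$. The element $S$ belongs to the concept names in $H(S)$, and its only $r$-successor is $S_r$. An atom $\forall r.A$ holds at $S$ iff $A\in H(S_r)$. By H2 and $S_r\subseteq H(S_r)$, this is equivalent to $\forall r.A\in H(S)$. By H1, the interpretation is therefore a model of $\mathcal T$. Hence $A\sqsubseteq_{\mathcal T}B$ iff $B\in H(\{A\})$.

With a counter of missing conjuncts for each GCI, H1 costs $O(|\mathcal T|)$ steps per entry in total (Dowling and Gallier 1984). For H2, the pair $(S,r)$ subscribes to the entry $S_r$, and moves its subscription when $S_r$ grows. A subscriber is told the concept names already in the entry and each one added later, at a cost of $O(n)$ per subscription. Each $S$ makes at most one subscription per role and one per atom, which is $O(|\mathcal T|)$ in total. ∎

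For ALC, type elimination (Pratt 1979) achieves the same bound, provided that we avoid inspecting pairs of types.

**Theorem 3.2.** *The bounds of Theorem 3.1 also hold for normalized ALC TBoxes.*

*Proof.* A *type* is a set $S$ of concept names, read as a truth assignment. Let $S_r=\{B\mid A\sqsubseteq\forall r.B\in\mathcal T,\ A\in S\}$. The type $S$ *demands* $(r,B)$ if $A\sqsubseteq\exists r.B\in\mathcal T$ for some $A\in S$. It demands $(r,\neg A)$ if $\forall r.A\sqsubseteq B\in\mathcal T$ for some $B\notin S$. Take the following propositional Horn clauses, for all types $S$ and literals $\Lambda$:

- $\mathit{bad}(S)$, if $S$ violates a role-free GCI;
- $\mathit{bad}(S)\leftarrow\mathit{none}(S_r,\Lambda)$, if $S$ demands $(r,\Lambda)$;
- $\mathit{none}(S,\Lambda)\leftarrow\mathit{bad}(S)\wedge\bigwedge_{A\notin S}\mathit{none}(S\cup\{A\},\Lambda)$, where $\mathit{bad}(S)$ is omitted if $S$ falsifies $\Lambda$.

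In their least model, $\mathit{none}(S,\Lambda)$ holds iff all supersets of $S$ that satisfy $\Lambda$ are bad. By induction on derivations, no model of $\mathcal T$ realizes a bad type. The remaining types, if there are any, form a model in which $S'$ is an $r$-successor of $S$ iff $S_r\subseteq S'$. Thus $A\sqsubseteq_{\mathcal T}B$ iff $\mathit{none}(\{A\},\neg B)$ is derived. The clauses have total size $O(2^n(n^2+|\mathcal T|))$, and their least model is computable in linear time. ∎

## 4 From Random Access to Alternation

In this section we fix a program $P$, on which all hidden constants may depend, and consider an instance $I=(u,m,w)$. A function is *efficient* if it is computable from $I$ and its arguments in time polynomial in $w$. We put

$$L=2(w+1),\qquad k=m+\lceil\log L\rceil+2,\qquad N=2^{k-1},$$

and identify $\{0,1\}^k$ with the numbers below $2N$, most significant bit first.

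### 4.1 Reading Every Record at Most Once

We first replace the memory of $P$ by a sequence of records. Each record is computed from its predecessor and one further record, and no record is requested twice.

**Lemma 4.1.** *There are efficient functions $\mathit{ptr}$ and $\mathit{step}$ on records of $O(w^2)$ bits with the following property. Let $z_0$ and $z_N,\dots,z_{2N-1}$ be the zero record, and define*

$$a(t)=\mathit{ptr}(z_t)\quad(t<N),\qquad z_{t+1}=\mathit{step}(z_t,z_{a(t)})\quad(t<N-1).$$

*Then $a(t)\le t$ or $a(t)=N+t$ for all $t<N$, the map $a$ is injective, and the first bit of $z_{N-1}$ is 1 iff $P$ accepts $I$.*

*Proof.* Let $P$ idle once it halts, exceeds the word length, or has made $2^m$ steps. Its *state* consists of an acceptance flag, the program counter and the registers. We may assume that each step $\tau=1,2,\dots$ accesses exactly one cell. The address $\alpha_\tau\in\{0,1\}^w$ is determined by the state before the step. The step reads the cell and leaves in it a value $v_\tau$, possibly the old one.

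For $0\le i\le w$, let $p_i(\tau)$ be the last step before $\tau$ whose address agrees with $\alpha_\tau$ on the first $i$ bits. For $1\le i\le w$, let $q_i(\tau)$ be the last step before $\tau$ whose address first differs from $\alpha_\tau$ at bit $i$. These numbers are 0 if there is no such step. The *summary* of step $\tau$ is

$$R_\tau=(\alpha_\tau,v_\tau,q_1(\tau),\dots,q_w(\tau)).$$

We have $p_0(\tau)=\tau-1$. For $i<w$ and $\pi=p_i(\tau)$, no step strictly between $\pi$ and $\tau$ shares the first $i$ address bits of $\tau$. Therefore

$$
\big(p_{i+1}(\tau),q_{i+1}(\tau)\big)=
\begin{cases}
(0,0)&\text{if }\pi=0,\\
(\pi,\ q_{i+1}(\pi))&\text{if }\pi\neq0\text{ and }\alpha_\pi,\alpha_\tau\text{ agree at bit }i+1,\\
(q_{i+1}(\pi),\ \pi)&\text{otherwise.}
\end{cases}\tag{1}
$$

The value read in step $\tau$ is $v_{p_w(\tau)}$. If $p_w(\tau)=0$, it is the initial content of the cell, which is computable from $u$.

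Step $\tau$ is represented by the records $z_t$ with $t=(\tau-1)L+i$ and $0\le i<L$. Each record starts with the current acceptance flag and contains $t$.

- For $i\le w$, the record also contains the state before step $\tau$, the number $\pi=p_i(\tau)$, and $q_1(\tau),\dots,q_i(\tau)$. We set $a(t)=(\pi-1)L+(w+1)+i$ if $\pi\ne0$, and $a(t)=N+t$ otherwise.
- For $i>w$, it also contains the state after step $\tau$ and a copy of $R_\tau$. We set $a(t)=N+t$.

All fields of $z_0$ are zero. In the first case with $\pi\ne0$, we have $a(t)<t$, and $z_{a(t)}$ contains $R_\pi$. The next record is thus efficiently computable: by (1) if $i<w$, by executing step $\tau$ if $i=w$, and from $z_t$ alone if $i>w$.

A value $a(t)\ge N$ determines $t$. A value $a(t)<N$ determines $\pi$ and $i$, and then $\tau$ is the first step after $\pi$ with the same first $i$ address bits. So $a$ is injective. Finally, $N>2^mL$, so $z_{N-1}$ carries the final acceptance flag. ∎

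### 4.2 Routing the Requests

We view $t$ as a request that has to travel from position $t$ to position $a(t)$, changing one bit at a time. Its route may depend only on requests up to $t$, since later requests depend on its answer.

For $t<N$ and $0\le i\le k$, let $\mathit{rk}_i(t)$ be the number of $t'<t$ such that $a(t')$ and $a(t)$ agree on their first $i$ bits. Since $a$ is injective, $\mathit{rk}_i(t)<2^{k-i}$. Let $x_i(t)\in\{0,1\}^k$ consist of the first $i$ bits of $a(t)$, followed by $\mathit{rk}_i(t)$ written with $k-i$ bits. Each map $x_i$ is injective, and

$$x_0(t)=t,\qquad x_k(t)=a(t).$$

For $i<k$, let $b_i(t)$ be bit $i+1$ of $a(t)$. For $0\le j\le k$, let $y_{i,j}(t)$ be $x_i(t)$ with its last $j$ bits replaced by those of $x_{i+1}(t)$. Thus $y_{i,0}=x_i$ and $y_{i,k}=x_{i+1}$.

**Lemma 4.2.** *For all $i<k$ and $j\le k$, the map $t\mapsto(b_i(t),y_{i,j}(t))$ is injective.*

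*Proof.* If $j\ge k-i$, then $y_{i,j}=x_{i+1}$, which is injective. Otherwise $y_{i,j}(t)$ consists of the first $i$ bits of $a(t)$, the number $\lfloor\mathit{rk}_i(t)/2^j\rfloor$, and the number $\mathit{rk}_{i+1}(t)\bmod2^j$. Suppose that $t'<t$ have the same image. Then $a(t')$ and $a(t)$ agree on their first $i+1$ bits, and so

$$0<\mathit{rk}_{i+1}(t)-\mathit{rk}_{i+1}(t')\le\mathit{rk}_i(t)-\mathit{rk}_i(t')<2^j.$$

But the first difference is divisible by $2^j$, a contradiction. ∎

We now describe the whole computation by local rules on *slots*. A slot has one of $O(k^2)$ sorts and a position $x\in\{0,1\}^k$. The slot $\mathsf{Rec}(x)$ has the *intended value* $z_x$. For each $t<N$, we assign the further intended values below, where $b=b_i(t)$. The index $i$ ranges up to $k$ in the first two rows and up to $k-1$ in the others.

| Slot | Intended value |
|---|---|
| $\mathsf{Req}_i(x_i(t))$ | $a(t)$ |
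| $\mathsf{Ans}_i(x_i(t))$ | $z_{a(t)}$ |
| $\mathsf{Cnt}_i(x_i(t))$ | $(\nu_0,\nu_1)$, where $\nu_\beta$ counts the $t'\le t$ for which $a(t')$ begins with the first $i$ bits of $a(t)$ followed by $\beta$ |
| $\mathsf{Out}_{i,j,b}(y_{i,j}(t))$ | $(a(t),x_{i+1}(t))$ |
| $\mathsf{Back}_{i,j,b}(y_{i,j}(t))$ | $z_{a(t)}$ |

Other slots have no intended value. By Lemma 4.2 and the injectivity of the $x_i$, no slot has two. All values are padded to a common length $O(w^2)$.

Let $x^{(j)}$ be $x$ with its $j$-th last bit flipped. Each of the following rules fills a slot, and applies only when the slots that it reads, its *sources*, are filled.

- **N1** If $x=0$ or $x\ge N$, fill $\mathsf{Rec}(x)$ with the zero record. Otherwise, fill it with $\mathit{step}(\mathsf{Rec}(x-1),\mathsf{Ans}_0(x-1))$.
- **N2** If $x<N$, fill $\mathsf{Req}_0(x)$ with $\mathit{ptr}(\mathsf{Rec}(x))$.
- **N3** Let $b$ be bit $i+1$ of $\mathsf{Req}_i(x)$. Take the pair $(0,0)$ if the last $k-i$ bits of $x$ are zero, and $\mathsf{Cnt}_i(x-1)$ otherwise. Add 1 to its component $b$, and fill $\mathsf{Cnt}_i(x)$ with the result.
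- **N4** If $\mathsf{Req}_i(x)=a$, bit $i+1$ of $a$ is $b$, and $\mathsf{Cnt}_i(x)=(\nu_0,\nu_1)$, fill $\mathsf{Out}_{i,0,b}(x)$ with $(a,d)$. Here $d$ consists of the first $i+1$ bits of $a$, followed by $\nu_b-1$ in $k-i-1$ bits.
- **N5** Let $j\ge1$ and $x'\in\{x,x^{(j)}\}$. If $\mathsf{Out}_{i,j-1,b}(x')=(a,d)$ and $x,d$ have the same $j$-th last bit, fill $\mathsf{Out}_{i,j,b}(x)$ with $(a,d)$.
- **N6** If $\mathsf{Out}_{i,k,b}(x)=(a,d)$, fill $\mathsf{Req}_{i+1}(x)$ with $a$.
- **N7** If $\mathsf{Req}_k(x)$ is filled, fill $\mathsf{Ans}_k(x)$ with $\mathsf{Rec}(x)$.
- **N8** If $\mathsf{Out}_{i,k,b}(x)$ is filled, fill $\mathsf{Back}_{i,k,b}(x)$ with $\mathsf{Ans}_{i+1}(x)$.
- **N9** Let $j\ge1$ and $x'\in\{x,x^{(j)}\}$. If $\mathsf{Out}_{i,j-1,b}(x)=(a,d)$ and $x',d$ have the same $j$-th last bit, fill $\mathsf{Back}_{i,j-1,b}(x)$ with $\mathsf{Back}_{i,j,b}(x')$.
- **N10** If bit $i+1$ of $\mathsf{Req}_i(x)$ is $b$, fill $\mathsf{Ans}_i(x)$ with $\mathsf{Back}_{i,0,b}(x)$.

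**Lemma 4.3.** *Starting from empty slots, the rules fill exactly the slots that have an intended value, and they only ever produce that value.*

*Proof.* We first check that a rule whose sources hold their intended values produces an intended value.

- For N1 and N2, this follows from Lemma 4.1 and $x_0(t)=t$.
- In N3 we have $x=x_i(t)$ for some $t$. If $\mathit{rk}_i(t)=0$, no earlier request shares the first $i$ bits. Otherwise $x-1=x_i(t')$, where $t'$ is the last earlier request that does.
- In N4 we have $\nu_b-1=\mathit{rk}_{i+1}(t)$, so $d=x_{i+1}(t)$.
- In N5 and N9, setting the $j$-th last bit of $y_{i,j-1}(t)$ to that of $d=x_{i+1}(t)$ gives $y_{i,j}(t)$.
- N6 and N8 use $y_{i,k}=x_{i+1}$. N7 uses $x_k=a$, and N10 uses $y_{i,0}=x_i$.

To see that all these slots get filled, we use induction on $t$. N1 fills $\mathsf{Rec}(0)$ and all $\mathsf{Rec}(x)$ with $x\ge N$. Suppose that $\mathsf{Rec}(0),\dots,\mathsf{Rec}(t)$ and the slots of all requests before $t$ are filled. Then N2–N6 fill the $\mathsf{Req}$, $\mathsf{Cnt}$ and $\mathsf{Out}$ slots of $t$, in increasing order of $i$ and $j$. The slot $\mathsf{Rec}(a(t))$ is filled, since $a(t)\le t$ or $a(t)\ge N$. Hence N7–N10 fill the $\mathsf{Ans}$ and $\mathsf{Back}$ slots of $t$ in the reverse order. If $t+1<N$, then N1 fills $\mathsf{Rec}(t+1)$. ∎

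### 4.3 Verifying the Rules in Place

Count the cases of N1 and N3, and the choices of $i,j,b,x'$, as separate rules. There are then $O(k^2)$ rules, each with at most two sources. The position of a source is $x$, $x-1$ or $x^{(j)}$, so it can be computed by overwriting $x$.

**Theorem 4.1.** *For every program $P$ there is an alternating machine that accepts an instance $I=(u,m,w)$, with $m,w$ in binary, iff $P$ accepts $I$. It uses $k=m+O(\log w)$ cells of its main tape and $O(\log w)$ cells of its auxiliary tape.*

*Proof.* We describe a procedure that checks a *claim* of the form "the slot of this sort at position $x$ gets filled, and bit $\ell$ of its value is $\beta$". The position $x$ is on the main tape, and the rest of the claim is on the auxiliary tape. The machine starts with the claim that the first bit of $\mathsf{Rec}(N-1)$ is 1.

The procedure guesses a rule that fills slots of the given sort, and branches universally into the following tasks.

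1. For each source, guess its first bit, overwrite $x$ with the position of the source (computing modulo $2^k$), and check the resulting claim.
2. Verify that the conditions of the rule hold, and that bit $\ell$ of the value it produces is $\beta$.

Task 2 is a polynomial-time predicate of a string of length $w^{O(1)}$, which consists of $I$, $1^w$, the rule, $\ell$, $\beta$, $x$ and the source values. We run an alternating logarithmic-space machine for this predicate without writing the string down, and reject on any branch that exceeds its space bound. Whenever that machine reads a bit of a source value, we guess the bit and branch universally. One branch continues the simulation. The other abandons it, overwrites $x$ with the position of the source, and checks the guess as a new claim.

No call returns, so there is no stack, and the space bounds hold.

An accepted claim is true, by induction on the height of the accepting tree. Indeed, task 1 shows that the sources get filled. Their values are unique by Lemma 4.3, and all bits guessed in the tree agree with these values. Task 2 therefore establishes the predicate for the actual source values. Conversely, every true claim is accepted, by induction on the order in which the slots are filled. Lemmas 4.1 and 4.3 now give the result. ∎

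## 5 The Lower Bound for FL₀ with General TBoxes

### 5.1 One Concept Name per Bit

A GCI of FL₀ can react to the presence of a concept name, but not to its absence. The following machines have the same limitation on their main storage.

**Definition 5.1.** A *queue machine* of length $K$ has *control words*, which are bit strings of a fixed length, and an initial control word $c_0$. It has Boolean functions $\mathit{test},\mathit{out},\mathit{acc},\mathit{ex}$ of the control word, and two maps $\mathit{next}_r,\mathit{next}_s$ on control words. For $\rho\in\{r,s\}$, the *$\rho$-successor* of a configuration $(c,x_1\cdots x_K)$ is

$$\big(\mathit{next}_\rho(c),\ x_2\cdots x_K\,\mathit{out}(c)\big).$$

A configuration is *stuck* if $\mathit{test}(c)=1$ and $x_1=0$. The *accepting* configurations form the least set containing every non-stuck configuration for which

- $\mathit{acc}(c)=1$, or
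- $\mathit{ex}(c)=1$ and some successor is accepting, or
- both successors are accepting.

The machine *accepts* if $(c_0,0^K)$ is accepting.

Let $M$ be the machine of Theorem 4.1. Let $\iota$ be its input, a self-delimiting encoding of $I$ with $O(|u|+\log w)$ bits.

**Lemma 5.1.** *In time polynomial in $w$, one can construct a queue machine of length $K=k+1$ that accepts iff $M$ accepts $\iota$. All its functions are computed by one Boolean circuit of size $O(\log w)$. The inputs of the circuit are the control word and the bit $\iota_h$, where $h$ is a field of the control word.*

*Proof.* The control word holds the state and auxiliary tape of $M$, the position $h$ of the input head, and the position of the main head. It also holds

- a phase in $\{1,\dots,K\}$;
- a bit $g$, which is 0 initially and after an $r$-move, and 1 after an $s$-move;
- a scanned bit, and a pending write consisting of a position and a bit;
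- three counters *old*, *seen* and *new*.

There is also a trap word, which has $\mathit{acc}=0$ and leads only to itself. Unless stated otherwise, $\mathit{ex}=1$ and $\mathit{acc}=0$.

One round of $K$ phases simulates one step of $M$. At the start of a round, the following invariant holds. The queue is $x0$ with $x\in\{0,1\}^k$, and applying the pending write to $x$ gives the main tape of $M$. The counter *old* is the number of ones in $x$, and the other two counters are zero. Initially $x=0^k$, and the pending write writes a zero.

In phase $i\le k$, the bit $g$ serves as a guess for $x_i$. We set $\mathit{test}=g$. The bit $\mathit{out}$ is the pending bit if $i$ is the pending position, and $g$ otherwise. We add $g$ to *seen* and $\mathit{out}$ to *new*. If the main head is at $i$, we record $\mathit{out}$ as the scanned bit.

In phase $k$, we also compare the updated *seen* with *old*. If they differ, both successors have the trap word. If they agree, $\mathit{acc}$ and $\mathit{ex}$ say whether the state of $M$ is accepting or existential, respectively.

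In phase $K$, we set $\mathit{test}=\mathit{out}=0$. We perform transition number $g$ of $M$ on the control word, and record its write to the main tape as pending. We then copy *new* to *old*, and clear *seen* and *new*.

The guesses $g_1,\dots,g_k$ of a round are chosen existentially, except for the very first guess, which is correct. They lead to a stuck configuration unless $g_i\le x_i$ for all $i$. They lead to the trap unless they contain as many ones as $x$. So exactly one choice survives, namely $g_1\cdots g_k=x$. For this choice, the bits output form the main tape of $M$, and the scanned bit is correct. Phase $k$ then branches as $M$ does, and phase $K$ restores the invariant for the chosen successor. Hence the finite accepting trees of the two machines translate into each other.

All fields have $O(\log w)$ bits. Increments, decrements, comparisons and case distinctions have circuits of linear size. So does a step on the auxiliary tape, if we mark the head by an extra bit in each cell. ∎

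### 5.2 The TBox

Assume that the circuit of Lemma 5.1 consists of binary gates. We use concept names $X_1,\dots,X_K$ for the queue, two names $\gamma^0,\gamma^1$ for each wire $\gamma$, and the names $A,\mathit{On},\mathit{Go},F,F_r,F_s$.

The wires $c_j$ carry the control word, and $h_1,\dots,h_l$ are those among them that carry $h$. The wire $\mathit{in}$ carries $\iota_h$, where $l=\lceil\log|\iota|\rceil$ and $\iota$ is padded to length $2^l$. The TBox $\mathcal T_I$ consists of the following GCIs, for all $\rho\in\{r,s\}$ and all applicable indices and bits:

$$
\begin{aligned}
&A\sqsubseteq\mathit{On},\qquad A\sqsubseteq c_j^{\beta}\quad\text{if bit $j$ of the initial control word is }\beta, &&(2)\\
&\gamma_1^{\beta_1}\sqcap\gamma_2^{\beta_2}\sqsubseteq\gamma^{\beta_1\circ\beta_2}\quad\text{for each gate }\gamma=\gamma_1\circ\gamma_2, &&(3)\\
&h_1^{\beta_1}\sqcap\dots\sqcap h_l^{\beta_l}\sqsubseteq\mathit{in}^{\beta}\quad\text{if $\iota$ has bit $\beta$ at position }\beta_1\cdots\beta_l, &&(4)\\
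&\mathit{next}_{\rho,j}^{\beta}\sqsubseteq\forall\rho.c_j^{\beta},\qquad X_{i+1}\sqsubseteq\forall\rho.X_i,\qquad \mathit{out}^1\sqsubseteq\forall\rho.X_K, &&(5)\\
&\mathit{On}\sqcap\mathit{test}^0\sqsubseteq\mathit{Go},\quad \mathit{On}\sqcap X_1\sqsubseteq\mathit{Go},\quad \mathit{Go}\sqsubseteq\forall\rho.\mathit{On},\quad \mathit{Go}\sqcap\mathit{acc}^1\sqsubseteq F, &&(6)\\
&\forall\rho.F\sqsubseteq F_\rho,\qquad \mathit{ex}^1\sqcap F_\rho\sqsubseteq F,\qquad F_r\sqcap F_s\sqsubseteq F. &&(7)
\end{aligned}
$$

**Theorem 5.1.** *Fix a program $P$. For each instance $I=(u,m,w)$, the normalized FL₀ TBox $\mathcal T_I$ has $m+O(\log w)$ concept names, is computable in time polynomial in $w$, and satisfies*

$$A\sqsubseteq_{\mathcal T_I}F\quad\text{iff}\quad P\text{ accepts }I.$$

*It can be made nearly Horn, and then has $m+O(|u|+\log w)$ concept names and $2m+O(|u|+\log w)$ GCIs.*

*Proof.* For $\sigma\in\{r,s\}^*$, let $\mathit{conf}(\sigma)$ be the configuration reached from the initial one along $\sigma$, ignoring whether configurations are stuck. The names $F,F_r,F_s$ do not influence the other names. Induction on $|\sigma|$ therefore shows that, in $\mathcal I_{A,\mathcal T_I}$, the node $\sigma$ belongs to

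- $X_i$ iff bit $i$ of the queue of $\mathit{conf}(\sigma)$ is 1;
- $\gamma^\beta$ iff the wire $\gamma$ has value $\beta$ in $\mathit{conf}(\sigma)$;
- $\mathit{Go}$ iff $\mathit{conf}(\sigma')$ is non-stuck for all prefixes $\sigma'$ of $\sigma$, including $\sigma$ itself.

Let $Z$ be the set of nodes in $\mathit{Go}$ whose configuration is accepting. Since $\mathit{Go}$ is closed under prefixes, interpreting $F$ as $Z$ and $F_\rho$ as $\{\sigma\mid\sigma\rho\in Z\}$ satisfies (6) and (7). By minimality, the extension of $F$ is contained in $Z$.

Conversely, an accepting successor of a node in $\mathit{Go}$ is not stuck, so it is in $\mathit{Go}$ as well. Induction on the definition of acceptance thus shows that all nodes of $Z$ belong to $F$. In particular, $\varepsilon$ belongs to $F$ iff the queue machine accepts. The equivalence now follows from Theorem 2.1, Lemma 5.1 and Theorem 4.1.

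There are $K+O(\log w)$ concept names, and $2K+O(\log w)$ GCIs outside (4). Only (4) violates Definition 2.1. To repair this, introduce a name for each initial segment $h_1^{\beta_1}\sqcap\dots\sqcap h_j^{\beta_j}$, and derive it from the name of the preceding segment by a binary conjunction. This takes $O(2^l)=O(|u|+\log w)$ names and GCIs. ∎

### 5.3 Diagonalization

We conclude with the diagonal argument behind the time hierarchy theorem (Cook and Reckhow 1973). Baader et al. (2021) distinguish positive from negative subsumption tests, since FLower can stop early on positive ones. The bound holds for each kind separately.

**Theorem 5.2.** *There is a constant $\kappa$ with the following property. Let $R$ be an algorithm that decides subsumption w.r.t. nearly Horn TBoxes. For every sufficiently large $n$, there is a nearly Horn TBox $\mathcal T$ with at most $n$ concept names and at most $3n$ GCIs on which $R$ takes more than $2^n/n^{\kappa}$ steps to decide $A\sqsubseteq_{\mathcal T}F$. The answer to this test can be prescribed to be "yes" or "no".*

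*Proof.* Fix a universal program $U$. On input $u=\langle e,m\rangle$, with $m$ in binary, it interprets the program with code $e$ on the same input $u$. For fixed $e$, it simulates $t$ steps on $\ell$-bit numbers by $O(t)+|u|^{O(1)}$ steps on $O(\ell+|u|)$-bit numbers.

Let $\mathcal T(e,m)$ be the nearly Horn TBox that Theorem 5.1 gives for $U$ and the instance $(\langle e,m\rangle,m,m^2)$. Suppose that $m$ is large and $|e|\le\log m$. Then $\mathcal T(e,m)$ has at most $m+\kappa_0\log m$ concept names and $2m+\kappa_0\log m$ GCIs, where $\kappa_0$ depends only on $U$. Its encoding has $O(m\log m)$ bits.

Consider the following program $D$. On input $\langle e,m\rangle$, it constructs $\mathcal T(e,m)$ and runs $R$ on the test $A\sqsubseteq_{\mathcal T(e,m)}F$ for at most $\lfloor2^m/m\rfloor$ steps. If $R$ answers in time, $D$ gives the opposite answer. Otherwise, $D$ gives the prescribed answer.

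Now let $e$ be the code of $D$. On $\langle e,m\rangle$, the program $D$ takes $O(2^m/m)$ steps and uses numbers of $O(m\log m)$ bits. For all large $m$, the run of $U$ on this input therefore has at most $2^m$ steps and is $m^2$-bounded. By Theorem 5.1,

$$A\sqsubseteq_{\mathcal T(e,m)}F\quad\text{iff}\quad D\text{ accepts }\langle e,m\rangle.$$

If $R$ answered in time, its answer would be wrong. So $R$ takes more than $2^m/m$ steps, and the test has the prescribed answer.

Given a large $n$, take $m=n-\lceil\kappa_0\log n\rceil$. Then $\mathcal T(e,m)$ has at most $n$ concept names and $3n$ GCIs, and $2^m/m\ge2^n/n^{\kappa_0+2}$. ∎

In particular, no deterministic algorithm decides subsumption for normalized FL₀ in $(2-\delta)^n|\mathcal T|^{O(1)}$ steps, for any $\delta>0$. Since nearly Horn TBoxes are also normalized FL⊥ and ALC TBoxes, Theorems 3.1 and 3.2 are optimal up to polynomial factors.

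## 6 Horn Fragments and Other Logics

Baader et al. (2021) show that Horn-FL⊥ becomes ExpTime-complete when several value restrictions may occur on a left-hand side. One fixed GCI of this kind already has the full cost. The bound also transfers to ELI, the DL with $\top$, conjunction, and existential restrictions over roles and their inverses.

**Theorem 6.1.** *Theorem 5.2 remains true if nearly Horn TBoxes are replaced by either of the following classes over the roles $\rho\in\{r,s\}$:*

1. *Horn-FL⊥ TBoxes extended by the single GCI $\forall r.F\sqcap\forall s.F\sqsubseteq\bot$;*
2. *ELI TBoxes with GCIs of the forms $A\sqsubseteq B$, $A\sqcap A'\sqsubseteq B$, $\top\sqsubseteq\exists\rho.\top$, $\exists\rho.A\sqsubseteq B$ and $\exists\rho^-.A\sqsubseteq B$.*

*Proof.* Let $\mathcal T$ be a nearly Horn TBox from Theorem 5.1. We translate it into a TBox $\mathcal T'$ of each class, preserving the test $A\sqsubseteq F$. The translations add no concept names and at most two GCIs. The program $D$ can thus apply them before running $R$.

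For the first class, replace (7) by

$$F\sqsubseteq\bot,\qquad \mathit{ex}^1\sqcap\forall\rho.F\sqsubseteq\bot,\qquad\forall r.F\sqcap\forall s.F\sqsubseteq\bot.$$

A model of $\mathcal T'$ becomes a model of $\mathcal T$ if we interpret $F_\rho$ as $\forall\rho.F$. So $A\sqsubseteq_{\mathcal T}F$ implies $A\sqsubseteq_{\mathcal T'}F$.

If $A\not\sqsubseteq_{\mathcal T}F$, delete all elements of $F$ from $\mathcal I_{A,\mathcal T}$. The root survives. The unchanged GCIs still hold, since their left-hand sides contain only concept names. A surviving node satisfies $\forall\rho.F$ iff its $\rho$-child was deleted, that is, iff it satisfied $\forall\rho.F$ before. By (7), no surviving node satisfies the left-hand side of a new GCI. Hence $A\not\sqsubseteq_{\mathcal T'}F$.

For the second class, replace each $B\sqsubseteq\forall\rho.B'$ by the equivalent $\exists\rho^-.B\sqsubseteq B'$. Replace $\forall\rho.F\sqsubseteq F_\rho$ by $\exists\rho.F\sqsubseteq F_\rho$, and add $\top\sqsubseteq\exists\rho.\top$. Every functional model of $\mathcal T$ is a model of $\mathcal T'$. Conversely, take an element of a model of $\mathcal T'$, and unravel from it by choosing one successor for each role at every node. This gives a functional model of $\mathcal T$ whose root satisfies the same concept names as that element. ∎

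In the next proposition we halve either the number of roles or the number of non-Horn GCIs. A superpolynomial lower bound for either resulting class would separate PTime from PSpace.

**Proposition 6.1.** *Subsumption w.r.t. normalized FL₀ TBoxes is in PSpace if there is only one role, or if only one GCI has value restrictions on its left-hand side.*

*Proof.* With one role, functional interpretations are infinite words, and $\forall r$ is the next-time operator. By Theorem 2.1, non-subsumption is then an instance of satisfiability in linear temporal logic, which is in PSpace (Sistla and Clarke 1985).

In the second case, let the exceptional GCI be $C\sqcap\forall r_1.A_1\sqcap\dots\sqcap\forall r_p.A_p\sqsubseteq D$, where $C$ is a possibly empty conjunction of names. For a set $S$ of names, let $\mathit{cl}_0(S)$ be its closure under H1 for the other GCIs. Let $\mathit{cl}_1(S)$ be the same closure of $S$ together with the conjuncts of $D$. Put $S_i=\{B\mid\forall r_i.B\in\mathit{cl}_0(S)\}$. Define inductively that $S$ *fires* if the conjuncts of $C$ are in $\mathit{cl}_0(S)$ and, for every $i$,

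$$A_i\in\mathit{cl}_0(S_i),\quad\text{or}\quad A_i\in\mathit{cl}_1(S_i)\text{ and }S_i\text{ fires}.$$

Let $H(S)$ be $\mathit{cl}_1(S)$ if $S$ fires, and $\mathit{cl}_0(S)$ otherwise. By induction, the conjunction of $S$ is subsumed by all atoms of $H(S)$.

Build an interpretation from $H$ as in the proof of Theorem 3.1. All atoms of $H(S)$ hold at $S$, so the other GCIs hold, and the exceptional GCI holds at every firing set. At a non-firing set its left-hand side is false, since the $r_i$-successor is then $S_i$. Thus $A\sqsubseteq_{\mathcal T}B$ iff $B\in H(\{A\})$.

Finally, draw an edge from $S$ to $S_i$ whenever $A_i\notin\mathit{cl}_0(S_i)$. A set does not fire iff it reaches a cycle, or a set at which the test on $C$ or a test $A_i\in\mathit{cl}_1(S_i)$ fails. This can be checked in polynomial space. ∎

Diagonalization applies to deterministic algorithms only. Theorem 5.1, however, also gives a completeness result, which is meaningful for other kinds of algorithms.

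**Theorem 6.2.** *Let $\mathcal L$ be a set of pairs $(v,1^m)$, and let $\lambda$ denote the length of such a pair. The following are equivalent:*

1. *Some algorithm decides $\mathcal L$ in $2^m\lambda^{O(1)}$ steps.*
2. *$\mathcal L$ reduces in polynomial time to subsumption w.r.t. normalized FL₀ TBoxes with $m+O(\log\lambda)$ concept names.*

*In particular, subsumption w.r.t. a normalized ALC TBox $\mathcal T$ with $n$ concept names reduces in polynomial time to subsumption w.r.t. a normalized FL₀ TBox with two roles and $n+O(\log|\mathcal T|)$ concept names.*

*Proof.* Assume the first statement. The algorithm takes at most $2^{m'}$ steps with $m'=m+O(\log\lambda)$, and its run is $w$-bounded for some $w=O(\lambda)$ with $w\ge\max(\lambda,m',2)$. Apply Theorem 5.1 to its input with these parameters. The converse follows from Theorem 3.1. For the last claim, apply the first implication to the algorithm of Theorem 3.2, with $m=n$. ∎

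A randomized FL₀ reasoner with running time $(2-\delta)^n|\mathcal T|^{O(1)}$ would therefore give the same speed-up for normalized ALC, and for every other problem that has a deterministic $2^m\lambda^{O(1)}$ algorithm.

## 7 Conclusions

We have determined the deterministic complexity of subsumption w.r.t. normalized FL₀ TBoxes up to polynomial factors. In the worst case, no algorithm does substantially better than one that fills a table with an entry for every possible label. The absence of negation and disjunction does not lower the base: for a single subsumption test, normalized ALC can be translated into FL₀ at the price of logarithmically many concept names.

This does not conflict with the good performance of FLower, since our hard TBoxes are tailored to the algorithm they defeat. It does show that an explanation of this performance has to use properties of actual ontologies. Having few roles and few non-Horn GCIs is not enough.

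Two questions remain open. First, measured by the number $g$ of GCIs of a nearly Horn TBox, our construction gives only the lower bound $2^{g/2}/g^{O(1)}$, and we do not know the right base for this measure. Second, normalization introduces concept names, and it would be interesting to have matching bounds in terms of the original TBox.
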